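# A Short Proof of the Optimality of Uncorrelated Component Analysis Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncorrelated component analysis (UCA) hashing encodes a data point by the signs of $k$ uncorrelated projections. Sohn, Kim, and Kim showed that, for normal data, the sum of the true positive rates is maximized by projecting onto the $k$ whitened directions in which similar points differ least. Their proof goes through an exact formula for the collision probability of a bit. This paper gives a self-contained proof that never evaluates that probability and uses no majorization. It consists of one observation about concave functions and two displayed inequalities. The same proof also covers some non-normal data.

## Introduction

Hashing speeds up nearest neighbor search by replacing data points with short binary codes, chosen so that similar points agree in most bits. Sohn, Kim, and Kim (2016) studied codes made of the signs of uncorrelated linear projections. Their main result, Theorem 7, identifies the projections that are best for retrieval under a normal model. Related eigenvector projections appear in LDAHash (Strecha et al. 2012). Two lines of earlier work bear on the proof.

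**Probabilities of bit errors:** The probability that two centered, jointly normal variables have the same sign was found by Sheppard (1899). Sohn, Kim, and Kim state an arctangent form of it as their Lemma 6 and deduce their theorem from it. In communication theory, by contrast, convexity properties of error rates have been proved without closed forms (Loyka, Kostina, and Gagnon 2010). We take the latter approach.

**Concave functions of variances:** Eigenvectors are known to optimize concave functions of projected variances. This is commonly derived from the majorization theorem of Schur (1923), as in work on filter banks (Akkarakaran and Vaidyanathan 2001) and autoencoders (Bhadane, Wagner, and Acharya 2021). We use two more elementary classical devices. One is Jensen's inequality in an eigenbasis (Peierls 1938; see Bourin and Lee 2012, Eq. 2.3). The other is the weight argument behind the minimum principle of Fan (1949). Both are written out below.

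We first observe that the probability of a bit flip is a nondecreasing concave function of the noise variance (**Step 1**). We then sum over the bits (**Step 2**). No lemma of the original paper is used.

## Formulation

### Problem Formulation

We use the model of Sohn, Kim, and Kim (2016, Eqs. 28 and 29). Let $\mathcal M$ be the event that a pair of points in $\mathbb R^d$ is similar. Given $\mathcal M$, the pair is $(\mathbf x,\mathbf x+\mathbf e)$, where

$$\mathbf x\sim N(0,\mathbf K_{org}),\qquad \mathbf e\sim N(0,\mathbf K_{s,org})$$

are independent. The matrix $\mathbf K_{org}$ is positive definite, and $\mathbf K_{s,org}$ may be singular.

For $1\le k\le d$ and $\mathbf W\in\mathbb R^{d\times k}$, the hash code of $\mathbf x$ is $u(\mathbf W^T\mathbf x)$. Here $u$ sends positive entries to $1$ and all other entries to $0$. There is no bias term, because every projection has median zero. We call $\mathbf W$ *admissible* if its projections are nonconstant and uncorrelated, that is, if $\mathbf D=\mathbf W^T\mathbf K_{org}\mathbf W$ is diagonal with positive diagonal entries.

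Fix a $d\times d$ whitening matrix $\mathbf T$, so that $\mathbf T^T\mathbf K_{org}\mathbf T=\mathbf I$. The original paper takes $\mathbf T=\mathbf W_{PCA}\mathbf K_{PCA}^{-1/2}$. Multiplying a column of $\mathbf W$ by a positive number changes no bit, so we may assume $\mathbf D=\mathbf I$. Writing $\mathbf W=\mathbf T\mathbf Q$, this says exactly that the columns $\mathbf q_1,\dots,\mathbf q_k$ of $\mathbf Q$ are orthonormal.

Let $\mathbf v_1,\dots,\mathbf v_d$ be orthonormal eigenvectors of $\mathbf K_s'=\mathbf T^T\mathbf K_{s,org}\mathbf T$, with eigenvalues $0\le\lambda_1\le\dots\le\lambda_d$. Put $\mathbf V=[\mathbf v_1,\dots,\mathbf v_k]$.

### The Objective Function

Let $H$ be the Hamming distance between the codes of a pair. The true positive rate at threshold $\gamma$ is $\mathrm{TPR}(\mathbf W,\gamma)=P[H\le\gamma,\ \mathcal M]$, and the objective is

$$L(\mathbf W)=\sum_{\gamma=0}^k\mathrm{TPR}(\mathbf W,\gamma).$$

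For a unit vector $\mathbf q$, let $p(\mathbf q)$ be the probability, given $\mathcal M$, that the projection vector $\mathbf T\mathbf q$ assigns different bits to the two points. Exactly $k+1-H$ thresholds satisfy $H\le\gamma$, so linearity of expectation gives

$$L(\mathbf T\mathbf Q)=P[\mathcal M]\Big(k+1-\sum_{n=1}^k p(\mathbf q_n)\Big).\tag{1}$$

It therefore suffices to minimize $\sum_n p(\mathbf q_n)$.

## Proposed Proof

### Step 1: A Single Bit

The variables $(\mathbf T\mathbf q)^T\mathbf x$ and $(\mathbf T\mathbf q)^T\mathbf e$ are independent centered normals with variances $1$ and $\mathbf q^T\mathbf K_s'\mathbf q$. Thus, for independent standard normals $g$ and $h$,

$$p(\mathbf q)=f(\mathbf q^T\mathbf K_s'\mathbf q),\qquad\text{where } f(t)=P\big[u(g)\ne u(g+\sqrt t\,h)\big].\tag{2}$$

**Lemma 1.** *The function $f$ is nondecreasing and concave on $[0,\infty)$.*

*Proof.* Up to a null event, the bits differ exactly when $g$ lies between $0$ and $-\sqrt t\,h$. The density $\varphi$ of $g$ is even, so conditioning on $h$ gives

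$$f(t)=E\big[G(\sqrt t\,|h|)\big],\qquad\text{where } G(r)=\int_0^r\varphi(s)\,ds.\tag{3}$$

Since $\varphi$ is nonnegative and nonincreasing on $[0,\infty)$, the function $G$ is nondecreasing and concave there. So is $t\mapsto\sqrt t\,|h|$. Compositions and averages of nondecreasing concave functions are again nondecreasing and concave. □

### Step 2: Summing over the Bits

The following is Theorem 7 of Sohn, Kim, and Kim (2016).

**Theorem 2.** *Among all admissible $\mathbf W$, the sum $\sum_{\gamma=0}^k\mathrm{TPR}(\mathbf W,\gamma)$ is maximized by $\mathbf W=\mathbf T\mathbf V$, that is, by $\mathbf Q=\mathbf V$.*

*Proof.* Put $p_i=p(\mathbf v_i)=f(\lambda_i)$, so that $p_1\le\dots\le p_d$ by **Lemma 1**. Put $c_{in}=(\mathbf v_i^T\mathbf q_n)^2$. Since the $\mathbf v_i$ form an orthonormal basis, $\sum_i c_{in}=1$. Since the $\mathbf q_n$ are orthonormal, $r_i=\sum_n c_{in}$ lies in $[0,1]$. By Eq. 2 and concavity,

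$$p(\mathbf q_n)=f\Big(\sum_{i=1}^d c_{in}\lambda_i\Big)\ \ge\ \sum_{i=1}^d c_{in}\,p_i.\tag{4}$$

Subtracting both sides from $p_k$ and summing over $n$ gives the first inequality in

$$\sum_{n=1}^k\big(p_k-p(\mathbf q_n)\big)\ \le\ \sum_{i=1}^d r_i\,(p_k-p_i)\ \le\ \sum_{i=1}^k(p_k-p_i).\tag{5}$$

The second holds because $r_i\in[0,1]$, while $p_k-p_i$ is nonnegative for $i\le k$ and nonpositive for $i>k$. Cancelling $kp_k$ leaves $\sum_{n\le k}p(\mathbf q_n)\ge\sum_{i\le k}p(\mathbf v_i)$, and Eq. 1 completes the proof. □

Repeated eigenvalues, zero eigenvalues, and the case $k<d$ need no separate treatment.

## Discussion

### Comparison with Other Proofs

The original paper parametrizes the admissible matrices (its Theorem 4), removes the scaling (Lemma 5), evaluates the collision probability (Lemma 6), and then optimizes the resulting sum of arctangents (Theorem 7). The last three proofs are in supplementary material that was not available to us. Our comparison is therefore with the route described in the main text, and with the ways standard results would complete it.

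That route first establishes Sheppard's formula $f(t)=\frac1\pi\arctan\sqrt t$, by integration or by the rotational symmetry of $(g,h)$. A standard completion then checks that this expression is increasing and concave, and applies a matrix inequality. The inequality can come from Schur's theorem together with the concave-sum inequality for weak majorization. More economically, it can come from the arguments of Peierls and Fan.

**Step 2** is a compact form of the economical option, and we claim no novelty for it as a matrix inequality. The saving over even that completion is in **Step 1**. Eq. 3, where an evaluation of $f$ would begin, already displays the two properties that are needed. Reading them off is the same composition argument that one would apply to $\arctan\sqrt t$ afterwards, so the evaluation can be omitted altogether.

**Lemma 1** also asks for essentially nothing beyond what the theorem implies. Take $d=2$, $\mathbf K_{org}=\mathbf I$, and $\mathbf K_{s,org}=\mathrm{diag}(s,t)$ with $s\le t$. For $k=1$, the theorem gives $f(s)\le f(t)$. For $k=2$, comparing the axes with their rotation by $45^\circ$ gives $f(s)+f(t)\le 2f\big(\frac{s+t}{2}\big)$.

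### Data That Are Not Normal

The proof uses only one fact about the law of $\mathbf x$: all its unit-variance projections have the same density $\varphi$, which is even and nonincreasing on $[0,\infty)$. Hence **Theorem 2** holds for every such data distribution, with $\mathbf e$ still normal and independent of $\mathbf x$. The only change is that $g$ now has density $\varphi$.

Examples include centered multivariate $t$ distributions with finite covariance and uniform distributions on centered solid ellipsoids. For these, $(g,h)$ is not rotationally symmetric and Sheppard's formula does not apply. This confirms that the proof does not use the formula in disguise.

## Conclusion

We have proved the optimality theorem for UCA hashing at full strength, using only the spectral theorem, orthonormality, and elementary concavity. The flip probability of a bit is concave in the noise variance, so a mixture of eigenvectors flips at least as often as the corresponding weighted average of their bits. Orthonormality allows each eigenvector a total weight of at most one, so the $k$ least noisy eigenvectors are optimal.
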